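# On a Short Proof of Convergence and Divergence for the (1+1)-ES under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jebalia and Auger proved that the scale-invariant (1+1)-ES on the sphere function with multiplicative noise converges to the optimum if the lower bound of the noise exceeds −1, and diverges if this bound is below −1. We prove both statements with one short argument. The limit $L$ of the fitness satisfies $L\le qL$ for every $q>0$, so it can only be $0$ or $-\infty$, and the lower bound of the noise decides which. The proof needs no a priori bound on the iterates, and no density or moment of the noise. It also shows that convergence and divergence are at least geometrically fast.

## 1 Introduction

Under multiplicative noise, an evaluation of a function $f$ at a point $x$ returns $f(x)$ times a random factor. The basic test case for Evolution Strategies (ES) is the noisy sphere on $\mathbb R^d$,

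$$\mathcal F(x)=\|x\|^2(1+\mathcal N), \tag{1}$$

where every evaluation uses a fresh copy of the noise $\mathcal N$. Arnold and Beyer [1] analyzed the local performance of the (1+1)-ES on this function in the limit of large dimension. In finite dimension, Jebalia and Auger [5, Theorem 1] showed that the fate of the scale-invariant algorithm is determined by the infimum $m_{\mathcal N}$ of the support of the noise: it converges for $m_{\mathcal N}>-1$ and diverges for $m_{\mathcal N}<-1$. Their proof treats the two cases separately, through two propositions, three auxiliary lemmas and the second Borel–Cantelli Lemma. Jebalia, Auger and Hansen [6] later considered more general spherical functions and established log-linear behavior (see also the account in [2, Section 1.3]).

In this note we prove the theorem of [5] with a single inequality that serves for both cases. Section 2 explains the idea and its origins. Section 3 contains the model and the complete proof. In Section 4 we compare the proof with the original one and deduce a bound on the speed.

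## 2 Motivations

**The lower envelope.** Put $c=1+m_{\mathcal N}$. As observed in [5], no evaluation at $x$ can return less than $c\|x\|^2$. However lucky the evaluation of the parent was, its stored fitness lies on or above this envelope.

**A moving target.** The proof in [5] waits for an offspring whose fitness is below a *fixed* level. The probability of this depends on the position of the parent. The iterates must therefore be bounded first, from above in one case and from below in the other.

We wait instead for an offspring whose fitness is below $q$ times the envelope *at the current parent*. This target scales like the mutation, so the probability of reaching it never changes. Reaching it with $q=1/2$ at least halves a positive fitness. Reaching it with $q=2$ at least doubles the size of a negative one.

**Origin of the ingredients.** The monotonicity of the fitness, the envelope, the use of isotropy, and the plan of waiting for a favorable event all come from [5]. Measuring progress relative to the current state is standard for noiseless problems, for example in runtime analyses of ES [4] and in multiplicative drift analysis [3]. Our contribution is to measure it relative to the envelope, which removes both the position and the stored noise of the parent from the analysis.

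## 3 Convergence and divergence of the (1+1)-ES

**Mathematical model.** Fix $d\ge1$ and $\sigma>0$. Let $\mathcal N$ be a real random variable whose support has a finite infimum $m_{\mathcal N}\neq-1$, and let $c=1+m_{\mathcal N}$. Let $G,G_0,G_1,\dots$ be standard Gaussian vectors in $\mathbb R^d$, let $O_0,\mathcal N_0,\mathcal N_1,\dots$ be copies of $\mathcal N$, and let $X_0\ne0$ be the starting point. All these variables are independent. (The condition $X_0\neq0$ is implicit in [5], since the algorithm cannot leave the origin.)

The first parent has fitness $F_0=\|X_0\|^2(1+O_0)$. At iteration $n$, the parent $X_n$, with stored fitness $F_n$, produces the offspring

$$\tilde X_n=X_n+\sigma\|X_n\|G_n \qquad\text{with fitness}\qquad \tilde F_n=\|\tilde X_n\|^2(1+\mathcal N_n).$$

The pair $(X_{n+1},F_{n+1})$ equals $(\tilde X_n,\tilde F_n)$ if $\tilde F_n<F_n$, and $(X_n,F_n)$ otherwise. This is the algorithm of [5, Eqs. 3 and 4].

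Since $G_n$ has a density, almost surely no $X_n$ is zero. Since the better value is kept, and $F_n$ is an evaluation of (1) at $X_n$, we have almost surely, for all $n$,

$$F_{n+1}=\min(F_n,\tilde F_n)\qquad\text{and}\qquad c\|X_n\|^2\le F_n. \tag{2}$$

**Theorem 1 (Jebalia and Auger [5]).** *The following hold almost surely.*

1. *If $m_{\mathcal N}>-1$, then $F_n\to0$ and $\|X_n\|\to0$.*
2. *If $m_{\mathcal N}<-1$, then $F_n\to-\infty$ and $\|X_n\|\to+\infty$.*

The only probabilistic step is to check that the moving target is reached again and again.

**Lemma 1.** *Let $q>0$. Almost surely, infinitely many of the events $A_n=\{\tilde F_n<qc\|X_n\|^2\}$ occur.*

*Proof.* With the unit vector $u_n=X_n/\|X_n\|$, the event $A_n$ reads $\|u_n+\sigma G_n\|^2(1+\mathcal N_n)<qc$. The Gaussian law is invariant under orthogonal maps. So, given everything drawn before iteration $n$, this event has the constant probability

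$$p=P\big(\|e_1+\sigma G\|^2(1+\mathcal N)<qc\big),\qquad e_1=(1,0,\dots,0). \tag{3}$$

Since $c\ne0$ is the infimum of the support of $1+\mathcal N$, this variable has the sign of $c$ with positive probability. For each value $w$ of that sign, the set $\{y:\|y\|^2w<qc\}$ is a ball of positive radius or the exterior of a ball, and $e_1+\sigma G$ falls in it with positive probability. Hence $p>0$. For every $n$, the probability that none of $A_n,\dots,A_{n+k-1}$ occurs is $(1-p)^k$, which tends to $0$ as $k\to\infty$. □

*Proof of Theorem 1.* By (2), $F_n$ decreases to a limit $L\in[-\infty,+\infty)$, and on $A_n$ we have

$$F_{n+1}\;<\;qc\|X_n\|^2\;\le\;qF_n. \tag{4}$$

By Lemma 1 this almost surely happens infinitely often, so $L\le qL$.

If $c>0$, take $q=1/2$. Then $L\le L/2$, and $L\ge0$ by (2). Thus $L=0$ and $\|X_n\|^2\le F_n/c\to0$.

If $c<0$, take $q=2$. Then $L\le2L$, and $L<0$ by the first inequality in (4). Thus $L=-\infty$ and $\|X_n\|^2\ge F_n/c\to+\infty$. □

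## 4 Discussion and conclusion

Theorem 1 contains all the conclusions of Theorem 1 and Propositions 1 and 2 of [5], for every dimension and every $\sigma>0$. Its hypotheses are weaker, since [5] also assumes that the noise has a density supported on an interval and a finite mean larger than $-1$. In particular, discrete noise needs no separate treatment. As in [5], the cases $m_{\mathcal N}=-1$ and $m_{\mathcal N}=-\infty$ lie outside the statement.

The following steps of the original proof are no longer needed:

- **Bounds on the iterates.** The upper bound on $\|X_n\|$ in [5, Lemma 2] and the lower bound in [5, Lemma 4] serve to keep a fixed target within reach. The probability (3) does not depend on $X_n$.
- **A preliminary phase for divergence.** In [5, Lemma 4], a separate argument shows that the fitness becomes negative, and the main argument starts from that random time. Here any occurrence of $A_n$ makes the fitness negative.
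- **Two families of events.** Each family in [5] constrains the mutation and the noise separately, with thresholds built from the target level, the bound on the iterates and an auxiliary parameter. Here one family serves both cases, and only the sign of $1+\mathcal N$ is used to show that $p>0$.

This comparison is with the text of [5]; we rely on [6] only for its main statements and have not examined its proofs. The more general spherical models described in [2, Section 1.3] require no extra work. The exponent 2 can be replaced throughout by any $\alpha>0$, and composing the noisy fitness with a strictly increasing map does not change the sequence $(X_n)$.

The authors of [5] point out that their proofs do not give the log-linear behavior seen in experiments, and they suggest Markov chain theory for that purpose. Inequality (4) gives a geometric bound just by counting the events $A_n$. The count uses the law of large numbers, as does the noiseless analysis in [7], and is carried out in the Appendix.

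**Proposition 1 (Geometric speed).** *Let $p>0$ be given by (3), with $q=1/2$ if $m_{\mathcal N}>-1$ and $q=2$ if $m_{\mathcal N}<-1$. Almost surely,*

$$\limsup_{n\to\infty}\frac1n\ln\|X_n\|\le-\frac{p\ln2}{2}\quad\text{if }m_{\mathcal N}>-1,\qquad\quad \liminf_{n\to\infty}\frac1n\ln\|X_n\|\ge\frac{p\ln2}{2}\quad\text{if }m_{\mathcal N}<-1.$$

We do not claim that these constants are sharp. Nor does the argument show that $\frac1n\ln\|X_n\|$ has a limit, for which we refer to [6].

In conclusion, convergence and divergence have the same cause. The algorithm improves its stored fitness by a constant factor infinitely often. This drives a positive fitness to zero and a negative one to $-\infty$, and the envelope forces the search point to follow.

## Appendix

**Proof of Proposition 1.** Each $A_n$ is determined by the draws up to iteration $n$, and has conditional probability $p$ given the draws before iteration $n$. The events $A_n$ are therefore independent, each with probability $p$. Let $S_n$ be the number of indices $k<n$ for which $A_k$ occurs. By the strong law of large numbers, $S_n/n\to p$ almost surely.

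If $c>0$, then (2) and (4) give $F_n\le2^{-S_n}F_0$, so

$$\|X_n\|^2\le 2^{-S_n}\,F_0/c.$$

If $c<0$, let $\tau$ be the first index for which $A_\tau$ occurs. Then (2) and (4) give $F_{\tau+1}<0$ and $F_n\le2^{S_n-1}F_{\tau+1}$ for all $n>\tau$. For these $n$,

$$\|X_n\|^2\ge 2^{S_n-1}\,F_{\tau+1}/c>0.$$

In both cases, take logarithms, divide by $2n$ and let $n\to\infty$. □
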